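# Pinsker Inequalities for Copula Divergence and Worst-Case Rates of Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The copula divergences of Eguchi and Kato compare a true copula $C_0$ with another copula only where $C_0$ has mass. This paper asks how small such a divergence can be when the two copulas are at a small uniform distance $\delta$, in a fixed dimension $d\ge2$. We treat the $\alpha$-divergences with $0<\alpha<1$ and the $\beta$-divergences with $0<\beta\le1$, which include the Cramér–von Mises divergence. If the density of $C_0$ ranges over a sufficiently large ball of $L^1$-smoothness $s\in(0,1]$, the answer is of exact order $\delta^p$, where $p=3+2(d-1)/s$. Without smoothness, a bounded density still gives a polynomial lower bound, and a bound $I\ge2$ on the mutual information gives $\exp\{-\Theta(I/\delta)\}$. For $d=2$, an arithmetic construction shows that bounded densities require an exponent of at least $5.08$, against exactly $5$ for densities of bounded variation.

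For $n$ observations with contamination proportion $\varepsilon$, we deduce that the worst-case uniform error of every $\alpha$-, $\beta$- or $\gamma$-estimator ($\gamma>0$) over the smoothness ball is at least of order $(n^{-1}+\varepsilon^2)^{1/p}$. The Cramér–von Mises estimator attains this order in every model containing $C_0$. The unfavorable models have one parameter and are power-bounded, but they depend on $n$ and $\varepsilon$.

## 1 Introduction

A copula describes the dependence in a random vector once the margins have been removed. Many copulas used in finance and the environmental sciences have a simple distribution function and a complicated density, so it is convenient to fit them through the former. Eguchi and Kato (2025) developed this idea into the minimum copula divergence estimator (MCDE), which extends the Cramér–von Mises estimator studied by Tsukahara (2005). Their divergences are integrals against the true copula, so the model has to be evaluated only at the data points. They showed that the estimating functions are bounded, for suitable exponents, when the model satisfies a condition called power-boundedness.

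Turning a small divergence into a small estimation error requires an inequality of Pinsker type. Sharp inequalities are available for $\beta$-divergences between probability vectors (Beretta et al., 2026). For continuous distribution functions on the line, $\int(F-G)^2dF\ge\frac13\sup|F-G|^3$; see Choi and Bulgren (1968). In several dimensions, Niederreiter et al. (1990) gave inequalities for integration against Lebesgue measure. Okhrin and Zografos (2026) also use a fixed measure in their variant of the MCDE, and Alquier et al. (2023) bound the error of a kernel estimator in its own metric.

Integration against the true copula is harder to handle, because two copulas can differ on a region where the true one has no mass. For comparison with independence, Hoeffding (1948) proved positivity under regularity conditions, and Yanagimoto (1970) showed that it can fail without absolute continuity; see also Drton et al. (2020). These results are qualitative.

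We give quantitative inequalities in every fixed dimension. They assume nothing about the second copula, and they allow the true density to vanish. Under an $L^1$-smoothness condition we find the exact exponent, which is $2d+1$ for densities of bounded variation. For densities that are only bounded, or have bounded entropy, we use a lemma on packing an arbitrary set with boxes whose vertices belong to it. The inequalities and their extremal examples determine the best worst-case rate that tuning the MCDE can give over the smoothness and entropy classes.

Section 2 introduces the classes of copulas. Section 3 states the inequalities and their consequences for estimation. Section 4 constructs the examples, and Section 5 describes what remains open. The remaining proofs are in the appendices.

## 2 Copula models

Fix $d\ge2$ and let $\mathcal H=[0,1]^d$. We write $C[S]$ for the mass that a copula $C$ gives to a set $S$, $|S|$ for Lebesgue measure, and $\|\cdot\|$ for the uniform norm. Copulas are extended to $\mathbb R^d$ as distribution functions, and densities are extended by zero. The difference of two copulas is $1$-Lipschitz in each coordinate. Boxes are always parallel to the axes.

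The letters $a,A$ denote positive constants that may change from line to line. These constants, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise.

### 2.1 Regularity classes

For an integrable function $c$, put
$$
\omega_c(h)=\max_{1\le j\le d}\ \sup_{|t|\le h}\int_{\mathbb R^d}|c(u+te_j)-c(u)|\,du,
$$
where $e_j$ is the $j$th coordinate vector. We consider three classes of copulas with a density $c$.

* **Smooth densities.** For $0<s\le1$, the class $\mathcal S(s,B)$ is defined by $\omega_c(h)\le Bh^s$ for all $h>0$. The case $s=1$ is bounded variation. Each Frank or checkerboard copula belongs to some $\mathcal S(1,B)$.
* **Bounded densities.** The class $\mathcal B(K)$ is defined by $c\le K$.
* **Bounded mutual information.** The class $\mathcal I(I)$ is defined by $\int c\log c\le I$. Each nondegenerate Gaussian copula belongs to some $\mathcal I(I)$.

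### 2.2 Contaminated copula model

Let $\mathcal M$ be a set of copulas containing $C_0$. We observe $n$ independent vectors with a common distribution that has continuous margins and copula
$$
P=(1-\varepsilon)C_0+\varepsilon C_*,\qquad 0\le\varepsilon\le\tfrac12, \tag{1}
$$
where $C_*$ is an arbitrary copula. Let $U_i\sim P$ be the observations transformed by their true margins. Let $\hat U_i$ be their vectors of ranks divided by $n+1$, and put
$$
\hat C(u)=\frac1{n+1}\sum_{i=1}^n\mathbb I(\hat U_i\le u).
$$
Following Eguchi and Kato (2025), a parametric model is *power-bounded* if $C_\theta^\alpha\nabla_\theta\log C_\theta$ is bounded on $\mathcal H$ for every $\alpha>0$.

## 3 Copula divergence

The $\alpha$- and $\beta$-copula divergences have the form $D_\varphi(C_0,C_1)=\int\varphi(C_0,C_1)\,dC_0$, with
$$
\varphi_\alpha(x,y)=\frac{(1-\alpha)x+\alpha y-x^{1-\alpha}y^\alpha}{\alpha(1-\alpha)},\qquad
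\varphi_\beta(x,y)=\int_x^y(z-x)z^{\beta-1}dz .
$$
We call $\varphi$ *regular* if, on each compact subset of $(0,\infty)^2$, it lies between two positive multiples of $(x-y)^2$. Both integrands are regular for all real exponents, with limits taken at $\alpha=0,1$.

Write $\Delta=C_1-C_0$. We state the inequalities for the Cramér–von Mises divergence $D$ and for its smallest value over a class $\mathcal F$:
$$
D(C_0,C_1)=\int\Delta^2\,dC_0,\qquad
\underline D_{\mathcal F}(\delta)=\inf\{D(C_0,C_1):C_0\in\mathcal F,\ \|\Delta\|\ge\delta\}.
$$
Here $C_1$ ranges over all copulas.

On $(0,1]^2$ we have $\varphi_\beta\ge(x-y)^2/2$ for $0<\beta\le1$. The weighted arithmetic–geometric mean inequality gives $\varphi_\alpha\ge(\sqrt x-\sqrt y)^2\ge(x-y)^2/4$ for $0<\alpha<1$. In all our examples, $D_\varphi$ is comparable to $D$ for every regular $\varphi$. Hence the bounds on $\underline D$ below hold for these $\alpha$- and $\beta$-divergences too, up to factors depending on the exponent.

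Some assumption on $C_0$ is needed, as Yanagimoto's example shows. For a simple instance, the copula of $(U,\,U+\frac12\bmod1)$ equals $\min(u,v)$ on its own support, although the two differ by $\frac12$ at the center of the square.

### 3.1 Inequality for smooth densities

Put $\delta_d=8^{-d}2^{1-d}/(d-1)!$.

**Proposition 1.**

(i). *Let $C_0$ have a density $c_0$, and let $C_1$ be any copula with $\|\Delta\|\ge\delta>0$. If $h>0$ satisfies $(d-1)\,\omega_{c_0}(h)\le2^{-d-3}\delta$, then*
$$
C_0\big[\,|\Delta|>4^{-d-1}\delta h^{d-1}\big]\ge2^{-d-3}\delta .
$$
*In particular, $D(C_0,C_1)\ge2^{-5d-7}\delta^3h^{2(d-1)}$.*

(ii). *There is $B_d$ such that, for $0<s\le1$, $B\ge B_d$ and $0<\delta\le\delta_d$,*
$$
\underline D_{\mathcal S(s,B)}(\delta)\asymp\delta^3(\delta/B)^{2(d-1)/s},
$$
*with constants depending only on $d$ and $s$.*

The lower bounds are proved in Appendix 1, and the matching example is in Section 4.1. Since $\omega_{c_0}(h)\to0$ for every density, part (i) applies to every absolutely continuous copula.

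### 3.2 Inequality without smoothness

A bounded density can have an arbitrarily poor modulus $\omega_c$, so Proposition 1 gives no uniform bound on $\mathcal B(K)$. We use instead the fact that, if $\Delta$ is small at all vertices of a box, the two copulas give that box nearly the same mass. The following lemma supplies enough such boxes.

**Lemma 1.** *Let $M=32d$. There is $\lambda<1$, depending only on $d$, with the following property. For every box $R$, Borel set $S\subset R$ and integer $J\ge1$, there are at most $M^{dJ}$ disjoint closed boxes, with all their vertices in $S$, that cover $S$ up to Lebesgue measure $2\lambda^J|R|$.*

**Proposition 2.** *There are constants $a,A,\kappa>0$ and $q>1$, depending only on $d$, such that the following hold.*

(i). *If $C_0$ has a density $c_0$ and $C_1$ is any copula, then for all $K\ge1$ and $0<\eta\le1$,*
$$
\|\Delta\|\le C_0[\,|\Delta|>\eta\,]+C_0[\,c_0>K\,]+AK\eta^\kappa .
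$$

(ii). *For $K\ge2$ and $0<\delta\le\delta_d$,*
$$
(\delta/K)^q\le\underline D_{\mathcal B(K)}(\delta)\le A\,\delta^{2d+1}K^{-2(d-1)}.
$$

(iii). *For $I\ge2$ and $0<\delta\le\delta_d$,*
$$
e^{-AI/\delta}\le\underline D_{\mathcal I(I)}(\delta)\le e^{-aI/\delta}.
$$

Lemma 1, part (i) and the lower bounds are proved in Appendix 2. The upper bounds are proved in Section 4.1.

One might expect $2d+1$ to be the correct exponent in (ii), as it is for bounded variation. This fails in the bivariate case.

**Proposition 3.** *For $d=2$ and all sufficiently small $\delta$, we have $\underline D_{\mathcal B(2)}(\delta)\lesssim\delta^{127/25}$.*

The proof is given in Appendix 4.

### 3.3 Minimum copula divergence

For a regular $\varphi$, the MCDE minimizes $\sum_i\varphi(\hat C(\hat U_i),C(\hat U_i))$ over $C\in\mathcal M$. For $\gamma>0$, the $\gamma$-MCDE maximizes
$$
\frac{\sum_i\hat C(\hat U_i)\,C(\hat U_i)^\gamma}{\{\sum_iC(\hat U_i)^{\gamma+1}\}^{\gamma/(\gamma+1)}} .
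$$
Put $r=n^{-1}+\varepsilon^2$, and define the rates $\rho^-$ and $\rho^+$ by Table 1.

**Table 1.** Lower and upper rates, where $p=3+2(d-1)/s$.

| Class $\mathcal F$ | $\rho^-(r)$ | $\rho^+(r)$ |
|---|---|---|
| $\mathcal S(s,B)$, $0<s\le1$, $B\ge B_d$ | $r^{1/p}$ | $r^{1/p}$ |
| $\mathcal I(I)$, $I\ge2$ | $1/\log(1/r)$ | $1/\log(1/r)$ |
| $\mathcal B(K)$, $K\ge2$, $d=2$ | $r^{25/127}$ | $r^{1/q}$ |
| $\mathcal B(K)$, $K\ge2$, $d\ge3$ | $r^{1/(2d+1)}$ | $r^{1/q}$ |

**Proposition 4.** *Let $\mathcal F$ be a class in Table 1, assume (1), and let $r$ be sufficiently small. The constants and the threshold for $r$ may depend on $d$, $\mathcal F$ and the divergences considered.*

(i). *For every model $\mathcal M$, every $C_0\in\mathcal M\cap\mathcal F$ and every $C_*$, any measurable $\beta$-MCDE $\tilde C$ with $\beta=1$ satisfies*
$$
\mathbb E\|\tilde C-C_0\|\le A\rho^+(r).
$$

(ii). *Fix finitely many divergences, each either regular or a $\gamma$-divergence with $\gamma>0$. There are a power-bounded model $\{C_\theta:|\theta|\le1\}$ with $C_0\in\mathcal F$ and a copula $C_*$, both depending on $n$ and $\varepsilon$, such that with probability at least $a$, every one of the corresponding MCDEs satisfies*
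$$
\|C_{\hat\theta}-C_0\|\ge a\rho^-(r).
$$

The proof is given in Appendix 5. Part (ii) holds simultaneously for the chosen divergences, so it covers selection of the exponent from a fixed finite grid by cross-validation.

For densities of bounded variation, the best worst-case rate among these MCDEs is therefore
$$
n^{-1/(2d+1)}+\varepsilon^{2/(2d+1)} .
$$
In comparison, a minimizer of $\|\hat C-C\|$ has error at most $2\|\hat C-C_0\|$. Its expected error is $O(n^{-1/2}+\varepsilon)$ in every model, which is the automatic robustness of Donoho and Liu (1988).

The loss is not caused by a large power-boundedness constant. If the parameter in (ii) is rescaled so that $\|C_\theta-C_{\theta'}\|=|\theta-\theta'|$, then $|\nabla_\theta\log C_\theta|\le2^{d+1}$.

## 4 Extremal examples

All the examples come from one construction, which folds a signed density into a perturbation with zero margins. Let
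$$
T(x)=(1-8|x-\tfrac58|)_+,\qquad T(u)=(T(u_1),\dots,T(u_d)),\qquad Q=[\tfrac12,\tfrac34]^d .
$$

**Lemma 2.** *Let $\psi$ be integrable on $\mathcal H$, and suppose that every one-dimensional marginal density of $|\psi|$ is at most $1$. Put $\Psi(y)=\int_{[0,y]}\psi$, $\Delta=8^{-d}\,\Psi\circ T$ and $V=|\psi\circ T|\,\mathbb I_Q$. There is a copula $C_0$, with density $c_0$, such that:*

(i). *$c_0=V$ on $Q$, and $\frac12\le c_0\le2$ on $\mathcal H\setminus Q$.*

(ii). *$\omega_{c_0}(t)\le At+2\omega_V(t)$.*

(iii). *$C_0\pm\Delta$ are copulas, $\Delta$ vanishes outside $Q$, and $D(C_0,C_0+\Delta)=2^{-8d}\int\Psi^2|\psi|$.*

The proof is given in Appendix 3. We call $(C_0,C_0+\Delta)$ a *folded pair*. Both copulas are at least $2^{-d-1}$ on $Q$. Thus $D_\varphi\asymp D$ for folded pairs and regular $\varphi$, with constants depending on $d$ and $\varphi$.

### 4.1 A thin layer

For $0<\delta\le\delta_d$ and $0<h\le\frac12$, put $m=\delta/\delta_d$ and
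$$
\psi(y)=\frac mh\,\mathbb I\big(\tfrac12\le y_1+\dots+y_d\le\tfrac12+h\big).
$$
Its marginal densities are at most $m\le1$. Its total mass is at least $m2^{1-d}/(d-1)!$, so $\|\Delta\|\ge\delta$.

If $y$ lies in the layer, the part of the layer below $y$ is contained in $y-[0,h]^d$. Hence $\Psi(y)\le mh^{d-1}$ there, and
$$
D(C_0,C_0+\Delta)\le m^3h^{2(d-1)}. \tag{2}
$$

The function $V$ is $m/h$ times the indicator of a set of measure at most $h$. This set meets each axis-parallel line in at most two intervals. Therefore $\omega_V(t)\le4m\min(1,t/h)\le4m(t/h)^s$. Together with $\omega_{c_0}\le2$, this gives
$$
\omega_{c_0}(t)\le(A_0+8mh^{-s})\,t^s
$$
for a constant $A_0$ depending only on $d$. We make three choices of $h$.

* If $B\ge B_d:=\max(32,2A_0)$ and $h=(16m/B)^{1/s}$, then $C_0\in\mathcal S(s,B)$.
* If $K\ge2$ and $h=m/K$, then $C_0\in\mathcal B(K)$.
* If $I\ge2$ and $h=me^{-I/(2m)}$, then $\int c_0\log c_0\le\log2+m\log(m/h)\le I$.

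In each case $h\le\frac12$. Substitution in (2) proves the upper bounds in Propositions 1 and 2.

### 4.2 Several layers

To improve on one layer in the plane, we stack many parallel layers. Each layer then has the mass of the earlier ones below it, which makes $\Psi$ large there. We cancel this contribution by a function $f(x)-g(y)$, whose mixed derivative is zero.

The cancellation is possible when the layers are placed at the integers $kM+k^2$, for a large integer $M$, and are suitably weighted. The mass below a point of the $k$th layer is then nearly proportional to $k^2$, and $k^2$ can be recovered from the two coordinates modulo $M$. This placement is a variant of the parabola used by Erdős and Turán (1941) to construct Sidon sets. Appendix 4 gives the details.

## 5 Concluding remarks

The Cramér–von Mises divergence controls the uniform distance on each of the three classes, even though the true density may vanish. On the smoothness classes the exact exponent grows linearly with the dimension. On these classes and on the entropy classes, no fixed choice of $\alpha$, $\beta$ or $\gamma>0$ improves the worst-case rate attained by $\beta=1$.

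The lower bounds for estimation concern guarantees that are uniform over models. They do not conflict with root-$n$ asymptotics in a fixed regular family, such as the Clayton family. They do show that power-boundedness alone cannot give a uniform error bound of order $n^{-1/2}+\varepsilon$.

Two questions remain open. We have not determined the exact exponent for bounded densities: it is finite, at least $2d+1$, and at least $5.08$ when $d=2$. Also, the upper bound in Proposition 4 is proved only for $\beta=1$, and other exponents may have slower worst-case rates.

## Appendix 1

We prove Proposition 1(i). The lower bound in (ii) then follows by solving $(d-1)Bh^s=2^{-d-3}\delta$ for $h$.

Put $k=d-1$, and let $\nu$ be the signed measure with distribution function $\Delta$. Uniform margins give $\omega_{c_0}(h)\ge2\min(h,1)$. The hypothesis therefore implies $h\le1$ and $kh\le\delta/2$.

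For $x\in\mathbb R^k$ and $t\in[0,1]$, define
$$
G_x(t)=h^{-k}\nu\big[(x+(0,h]^k)\times[0,t]\big]
=h^{-k}\sum_{e\in\{0,1\}^k}(-1)^{k-|e|}\Delta(x+he,t), \tag{3}
$$
$$
\bar c(x,t)=h^{-k}\int_{[0,h]^k}c_0(x+y,t)\,dy .
$$
The function $G_x$ is Lipschitz, satisfies $G_x(0)=0$, and vanishes unless $x\in[-h,1]^k$. Since $C_1$ is a nonnegative measure, $G_x'\ge-\bar c(x,\cdot)$ almost everywhere.

Let $m(x)=\max_{t\le t'}\{G_x(t)-G_x(t')\}$ be the largest drop of $G_x$. Then
$$
-m(x)\le G_x(t)\le m(x)+G_x(1).
$$
We have $\int G_x(1)\,dx=\nu[\mathcal H]=0$, so $\int G_x(1)_+\,dx=\int G_x(1)_-\,dx\le\int m$. It follows that $\int|G_x(t)|\,dx\le2\int m$ for every $t$.

Choose $(x^*,t^*)$ with $|\Delta(x^*,t^*)|\ge\delta$. By Fubini's theorem,
$$
\int_{x\le x^*}G_x(t^*)\,dx=h^{-k}\int_{[0,h]^k}\Delta(x^*+y,t^*)\,dy .
$$
The right side has absolute value at least $\delta-kh\ge\delta/2$. Hence $\int m\ge\delta/4$.

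Put $\rho=2^{-d-3}\delta$. The Lipschitz function $\operatorname{sgn}(G_x)(|G_x|-\rho)_+$ has a drop of at least $m(x)-2\rho$. Its derivative is $G_x'\,\mathbb I(|G_x|>\rho)$ almost everywhere. Therefore
$$
\int_0^1\mathbb I(|G_x(t)|>\rho)\,\bar c(x,t)\,dt\ge m(x)-2\rho .
$$
Integration over $[-h,1]^k$, which has volume at most $2^k$, gives
$$
\iint\mathbb I(|G_x(t)|>\rho)\,\bar c(x,t)\,dx\,dt\ge\delta/8. \tag{4}
$$

Let $\eta=2^{-k}\rho h^k=4^{-d-1}\delta h^{d-1}$. By (3), if $|G_x(t)|>\rho$, then $|\Delta(x+he,t)|>\eta$ for some $e$. For each $e$, the $L^1$ distance between $\bar c(x,t)$ and $c_0(x+he,t)$ is at most $k\omega_{c_0}(h)$. Thus (4) yields
$$
\delta/8\le2^k\big\{C_0[\,|\Delta|>\eta\,]+k\omega_{c_0}(h)\big\}.
$$
The hypothesis on $h$ now gives $C_0[\,|\Delta|>\eta\,]\ge2^{-d-3}\delta$. ∎

## Appendix 2

We prove Lemma 1 and then the remaining parts of Proposition 2.

For $x^0,x^1\in\mathbb R^d$ and $e\in\{0,1\}^d$, write $x^e=(x_1^{e_1},\dots,x_d^{e_d})$. We use the Gowers–Cauchy–Schwarz inequality; see Green and Tao (2010, Appendix B). It states that, for independent uniform points $X^0,X^1$ of a cube and bounded nonnegative functions $f_e$,
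$$
\mathbb E\prod_ef_e(X^e)\le\prod_e\Big\{\mathbb E\prod_{e'}f_e(X^{e'})\Big\}^{1/2^d}. \tag{5}
$$
Carbery et al. (1999) used repeated Cauchy–Schwarz inequalities to find one large box with vertices in a given set. Here we need a disjoint family that covers most of the set.

**[1]. Selection of the boxes.** By rescaling and discarding boundaries, assume $R=[0,1)^d$. Divide $R$ repeatedly into half-open cubes, each having $M^d$ children. Call a cube *free* if it meets no box selected in one of its strict ancestors.

Proceed through the levels $0,\dots,J-1$. In each free cube, select a closed box with vertices in $S$, one in each of the $2^d$ corner children, if such a box exists. The selected boxes are disjoint, and there are at most $M^{dJ}$ of them. Let $E$ be the part of $S$ that they do not cover.

Call a cube *cut* if it meets the boundary of a box selected in a strict ancestor. A cube containing a point of $E$ is either free or cut. All cut children of a cube $F$ meet the boundary of the same box, namely the one selected in the smallest free cube among $F$ and its ancestors. Each of the $2d$ faces of that box meets at most $M^{d-1}$ children. Hence the proportion of cut children is at most $2d/M=1/16$.

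Consequently, the points that lie in a cut cube at more than $J/2$ of the levels $0,\dots,J-1$ have measure at most $2^J16^{-J/2}=2^{-J}$. Remove them from $E$, and call the remainder $E'$.

**[2]. The uncovered set.** For a cube $F$, let $\tau(F)$ be the probability that all the points $X^e$ lie in $E'$, where $X^0,X^1$ are independent and uniform in $F$. Index the children as $F_i$, with $i\in\{1,\dots,M\}^d$.

Conditionally on $X^0\in F_{i^0}$ and $X^1\in F_{i^1}$, this probability is at most $\prod_e\tau(F_{i^e})^{1/2^d}$. This is (5) after rescaling the children to a common cube. The arithmetic–geometric mean inequality then gives
$$
\tau(F)\le M^{-2d}\sum_{i^0,i^1}\prod_e\tau(F_{i^e})^{1/2^d}\le M^{-d}\sum_i\tau(F_i). \tag{6}
$$

If $F$ is free, one of the conditional probabilities is zero. When no box was selected in $F$, this holds for $i^0=(1,\dots,1)$ and $i^1=(M,\dots,M)$. When a box was selected, it covers the child $(2,\dots,2)$, and we take both indices equal to that one. So one term can be omitted from the middle sum in (6).

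Regard the values $\tau(F_i)$ as nonnegative variables with mean $1$. The second inequality in (6) is an equality only if all of them equal $1$, and in that case the omitted term is positive. By compactness and homogeneity, there is $\lambda_0<1$, depending only on $d$, such that
$$
\tau(F)\le\lambda_0M^{-d}\sum_i\tau(F_i)\qquad\text{for every free }F. \tag{7}
$$

Iterate (6) and (7) down to level $J$. A cube of that level with $\tau>0$ meets $E'$, so it has at least $J/2$ free strict ancestors. Hence $\tau(R)\le\lambda_0^{J/2}$. Taking all but one of the functions in (5) equal to $1$ gives $|E'|\le\tau(R)^{1/2^d}$. Thus
$$
|E|\le2^{-J}+\lambda_0^{J/2^{d+1}},
$$
which proves Lemma 1.

**[3]. The inequalities.** Let $S=\{|\Delta|\le\eta,\ c_0\le K\}$. Apply Lemma 1 to $S\cap R$ in a box $R\subset\mathcal H$. The masses that $C_0$ and $C_1$ give to a selected box differ by at most $2^d\eta$. Since these boxes are disjoint,
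$$
C_0[R]-C_1[R]\le C_0[R\setminus S]+2K\lambda^J|R|+2^dM^{dJ}\eta .
$$
Taking $R=[0,u]$ bounds $-\Delta(u)$. Summing over $d$ boxes that partition $\mathcal H\setminus[0,u]$ bounds $\Delta(u)$. Hence
$$
\|\Delta\|\le C_0[\mathcal H\setminus S]+2K\lambda^J+d2^dM^{dJ}\eta .
$$
Choose the least $J\ge1$ with $M^{dJ}\ge\eta^{-1/2}$. This proves Proposition 2(i), and we may take $A\ge1$.

Now let $\|\Delta\|\ge\delta$ and put $\eta=\{\delta/(4AK)\}^{1/\kappa}$. If $C_0[c_0>K]\le\delta/4$, then
$$
C_0[\,|\Delta|>\eta\,]\ge\delta/2,\qquad D(C_0,C_1)\ge\delta\eta^2/2 . \tag{8}
$$
For $C_0\in\mathcal B(K)$ this proves the lower bound in (ii), since $\delta/K\le\frac12$ allows constants to be absorbed into $q$.

For $C_0\in\mathcal I(I)$, the nonnegative function $c_0\log c_0-c_0+1$ has integral at most $I$ over $\mathcal H$. Hence $(\log K-1)\,C_0[c_0>K]\le I$. With $\log K=1+4I/\delta$, we obtain (8) with $\delta\eta^2/2\ge e^{-AI/\delta}$. This proves the lower bound in (iii). ∎

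## Appendix 3

We prove Lemma 2. Put $v(u)=8^{-d}\psi(T(u))\prod_jT'(u_j)$. Substitution in each coordinate shows that $\Delta$ is the distribution function of $v$. We have $|v|=V$ almost everywhere. The function $\Delta$ vanishes outside $Q$, so $v$ has zero margins.

The marginal densities $w_j$ of $V$ are supported on $[\frac12,\frac34]$ and are at most $4^{1-d}$. The total mass $m$ of $V$ is at most $4^{-d}$.

Let $\chi=1$ and $\pi=0$ on $[\frac12,\frac34]$, and let $\chi=-\frac13$ and $\pi=\frac43$ on the rest of $[0,1]$. Thus $\int\chi=0$ and $\int\pi=1$. On $\mathcal H$ define
$$
c_0(u)=1-\prod_j\chi(u_j)+V(u)-\sum_jw_j(u_j)\prod_{l\ne j}\pi(u_l)+(d-1)m\prod_j\pi(u_j).
$$
Its $j$th marginal density is $1+w_j-w_j-(d-1)m\pi+(d-1)m\pi=1$, and it equals $V$ on $Q$.

Outside $Q$ we have $\frac89\le1-\prod_j\chi(u_j)\le\frac43$. The terms of the sum have disjoint supports and are at most $3^{1-d}\le\frac13$. The last term is at most $(d-1)3^{-d}\le\frac19$. This proves (i).

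For (ii), consider a shift in coordinate $j$. The terms $V$ and $w_j\prod_{l\ne j}\pi$ each change by at most $\omega_V(t)$ in $L^1$. Every other term depends on $u_j$ through a fixed step function, and so changes by $O(t)$.

Finally, $c_0\pm v\ge0$, and a change of variables gives $\int\Delta^2V=8^{-2d}4^{-d}\int\Psi^2|\psi|$. This proves (iii). ∎

## Appendix 4

We prove Proposition 3. For a large integer $N$, put
$$
M=N^6,\qquad W=M-N^2,\qquad L=N^{26},\qquad\eta=N^{-2}.
$$
Let $\langle i\rangle\in\{0,\dots,M-1\}$ be the residue of $i$ modulo $M$. For $0\le k\le N$, put
$$
b_k=kM+k^2,\quad z_k=kW+k^2,\quad\mu_k=\frac{W(2k+1)}{W+2k+1},\quad m_k=\mu_k-\mu_{k-1},
$$
with $\mu_{-1}=0$. Then $0<m_k\le2$ and $\mu_N\ge N$. Summation by parts gives
$$
\sum_{k\le l}m_k(z_l-z_k)=\sum_{k<l}\mu_k(z_{k+1}-z_k)=Wl^2. \tag{9}
$$

**[1]. The layers.** Layer $k$ consists of the cells $[i,i+\frac12]\times[j,j+\frac12]$ whose integer indices satisfy
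$$
0\le i,j<L,\qquad i+j=L+b_k,\qquad\langle i\rangle\ge N^2 .
$$
Spread mass $m_k$ uniformly on each cell of layer $k$. Let $\lambda\le8$ be the resulting density and $\Lambda$ its distribution function. Each layer has between $L/2$ and $L$ cells, so $\Lambda(L,L)\ge NL/2$.

Fix a cell $(i,j)$ of layer $l$. Layer $k$ has cells $(i',j')\le(i,j)$ only if $k\le l$. These cells correspond to the integers
$$
i-(b_l-b_k)\le i'\le i,\qquad\langle i'\rangle\ge N^2;
$$
the conditions $i',j'\ge0$ hold automatically. The lowest $(l-k)M$ integers in this range contribute $(l-k)W$ cells. The remaining $l^2-k^2+1$ integers all contribute if $\langle i\rangle\ge2N^2$. In that case the count is $z_l-z_k+1$, and otherwise it differs from this by $O(N^2)$.

The cells in column $i$ or row $j$ have total mass $O(N)$. By (9), throughout the cell $(i,j)$,
$$
\Lambda=Wl^2+\begin{cases}O(N),&\langle i\rangle\ge2N^2,\\ O(N^3),&\text{otherwise.}\end{cases} \tag{10}
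$$
There are $O(NL)$ cells, and $O(NL\cdot N^2/M)=O(L/N^3)$ of them are of the second kind.

**[2]. The cancellation.** Define continuous functions $f,g$ that vanish outside $(0,L)$ as follows. For $0\le i<L$, let $f=W\langle i\rangle$ and $g=W\langle-i\rangle$ on $[i,i+\frac12]$, and interpolate linearly on $[i+\frac12,i+1]$. Both functions take values in $[0,M^2]$, have slopes bounded by $2M^2$, and have total variation at most $2ML$.

On a cell of layer $l$ we have $\langle-j\rangle=\langle i\rangle-l^2$, because $M$ divides $L$ and $\langle i\rangle\ge l^2$. Hence, on that cell,
$$
f(x)-g(y)=Wl^2. \tag{11}
$$

Let $\sigma$ be the continuously differentiable function that vanishes on $(-\infty,0]$ and has $\sigma''=\eta^{-1}\mathbb I_{(0,\eta)}$. Then $|\sigma(z)-z|\le\eta$ for $z\ge0$. Let $\xi(x)=(M^2/L)\max(-x,0)$. On $[-L,L]^2$ put
$$
\Psi_0(x,y)=\Lambda(x,y)-\sigma\big(f(x)-\xi(y)\big)+\sigma\big(g(y)-\xi(x)\big).
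$$
This function vanishes when $x=-L$ or $y=-L$. It is the distribution function of
$$
\psi_0=\lambda+\sigma''\big(f(x)-\xi(y)\big)f'(x)\xi'(y)-\sigma''\big(g(y)-\xi(x)\big)g'(y)\xi'(x).
$$
The three terms are supported in different quadrants. The last two are bounded by $2M^4/(\eta L)=2$, so $|\psi_0|\le8$.

Where either of the last two terms is nonzero, $|\Psi_0|\le\eta$. Integrating first in the argument of $\xi$ shows that each has $L^1$ norm at most $2ML$. On the cells we use (10) and (11). Altogether,
$$
\int\Psi_0^2|\psi_0|\lesssim NL\cdot N^2+\frac L{N^3}\cdot N^6+ML\eta^2\lesssim N^3L,
\qquad\Psi_0(L,L)\ge NL/2 .
$$

**[3]. Rescaling.** On $[0,1]^2$ put $\psi(y_1,y_2)=\psi_0(2Ly_1-L,\,2Ly_2-L)/8$. Then $|\psi|\le1$, and
$$
\|\Psi\|\ge\frac N{64L}=\frac{N^{-25}}{64},\qquad\int\Psi^2|\psi|\lesssim\frac{N^3}{L^5}=N^{-127}.
$$
Lemma 2 gives a folded pair with $c_0\le2$, $\|\Delta\|\ge2^{-12}N^{-25}$ and $D\lesssim N^{-127}$. Given a small $\delta$, take the largest $N$ with $2^{-12}N^{-25}\ge\delta$. ∎

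## Appendix 5

We prove Proposition 4. Put
$$
Z=\|\hat C-P\|+\max_i\sum_j|\hat U_{ij}-U_{ij}|,
$$
and let $P_n$ be the empirical distribution function of the $U_i$. Each $|\hat U_{ij}-U_{ij}|$ is at most $\|P_n-P\|+1/n$. Since $P$ is Lipschitz, $Z\lesssim\|P_n-P\|+1/n$. Kiefer (1961) proved that $\Pr(\sqrt n\|P_n-P\|>x)\le Ae^{-x^2}$ for all $P$, $n$ and $x>0$. Hence $\mathbb EZ^2\lesssim1/n$.

**[1]. The upper bound.** Suppose that $\delta,\eta\in(0,1]$ have the following property, where $b=2^{-d-3}$:
$$
C_0[\,|C-C_0|>\eta\,]\ge b\delta\quad\text{for every copula }C\text{ with }\|C-C_0\|\ge\delta. \tag{12}
$$
We claim that
$$
\Pr(\|\tilde C-C_0\|\ge\delta)\lesssim\frac r{\delta\eta^2}. \tag{13}
$$

Write $\tilde\Delta=\tilde C-C_0$. Since $\tilde C$ minimizes the squared loss, the root mean square of $\tilde\Delta$ over the $\hat U_i$ is at most $2\|\hat C-C_0\|\le2(Z+\varepsilon)$. By the Lipschitz property,
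$$
\frac1n\sum_i\tilde\Delta(U_i)^2\le9(Z+\varepsilon)^2. \tag{14}
$$

Aistleitner and Dick (2014) proved that, for every probability measure on $\mathcal H$ and every $m\ge2$, there are $m$ points whose empirical distribution function is uniformly within $A(\log m)^{(3d+1)/2}/m$ of its distribution function. Take $m$ of order $\eta^{-3/2}$, and round the points up to a grid of mesh at most $\eta/(8d)$. This gives a finite set $\mathcal N$ of functions, with $\log\#\mathcal N\le A\eta^{-2}$, such that every copula is within $\eta/4$ of a member.

For $F\in\mathcal N$, let $S_F=\{|F-C_0|>3\eta/4\}$. By Chernoff's bound, outside an event of probability at most $\exp(A\eta^{-2}-nb\delta/16)$, every $S_F$ with $P[S_F]\ge b\delta/2$ contains at least $nb\delta/4$ of the $U_i$.

Suppose that $\|\tilde\Delta\|\ge\delta$, and take $F$ within $\eta/4$ of $\tilde C$. Then
$$
\{|\tilde\Delta|>\eta\}\subset S_F\subset\{|\tilde\Delta|>\eta/2\}.
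$$
By (1) and (12), $P[S_F]\ge b\delta/2$. Outside the exceptional event, the left side of (14) is therefore at least $b\delta\eta^2/16$.

Put $x=\delta\eta^2/r$. By (14) and Markov's inequality, this has probability $O(1/x)$. Since $x\le n\delta\eta^2$ and $\eta\le1$, the exceptional event has probability at most $e^{A-bx/16}$ once $bx\ge16A$. The claim (13) is trivial for smaller $x$, so it is proved.

By Proposition 1(i) and (8), for each $\delta\in(0,1]$ we can satisfy (12) with
$$
\delta\eta^2\gtrsim\delta^p\ \text{ on }\mathcal S(s,B),\qquad
\delta\eta^2\gtrsim\delta^q\ \text{ on }\mathcal B(K),\qquad
\delta\eta^2\ge e^{-AI/\delta}\ \text{ on }\mathcal I(I).
$$
In the first two cases, integrate the minimum of $1$ and the bound (13) over $\delta$. In the third, take $\delta=2AI/\log(1/r)$, which gives $\mathbb E\|\tilde\Delta\|\le\delta+O(\sqrt r)$. This proves (i).

**[2]. The unfavorable model.** Let $H\ge1$ be a large constant, to be fixed below. The implicit constants in [2]–[4] do not depend on $H$. Put $t=\max(\varepsilon,H/\sqrt n)$, so that $r/2\le t^2\le H^2r$. We take $r$ small after fixing $H$, so that $t$ is small.

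Section 4.1 and Appendix 4 provide a folded pair with
$$
C_0\in\mathcal F,\qquad D(C_0,C_0+\Delta)\le t^2/H^2,\qquad\|\Delta\|\ge a_H\,\rho^-(r),
$$
where $a_H>0$ does not depend on $n$ or $\varepsilon$.

Let $G(u)=\frac12\,8^{-d}\prod_jT(u_j-\frac14)$. This function and its density vanish outside $[\frac34,1]^d$, and the density takes the values $\pm\frac12$ there. By Lemma 2, $C_0+G$ is a copula, and so are
$$
P=C_0+tG,\qquad C_\theta=C_0+\theta(tG+\Delta)\quad(|\theta|\le1).
$$

All these copulas agree outside $\Omega=[\frac12,1]^d$ and are at least $2^{-d-1}$ on $\Omega$. Hence $|\nabla_\theta\log C_\theta|\le2^{d+1}\|tG+\Delta\|$, and the model is power-bounded. Since $G\Delta=0$, we also have $\|C_\theta-C_0\|\ge|\theta|\,\|\Delta\|$. It suffices to show that all the estimators exceed $\frac12$ with probability bounded away from zero.

**[3]. Regular divergences.** First let the data have copula $P$. Consider the two subsets of $\Omega$
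$$
S_0=[\tfrac12,\tfrac34]\times[\tfrac34,1]^{d-1},\qquad S_1=[\tfrac{13}{16},\tfrac{15}{16}]^d .
$$
On $S_0$ we have $G=\Delta=0$. On $S_1$ we have $\Delta=0$ and $G\ge g_0:=16^{-d}/2$. The density of $P$ is at least $\frac14$ almost everywhere on both sets, and $\int\Delta^2dP=D(C_0,C_0+\Delta)$.

Apply Markov's inequality, and the law of large numbers on slightly smaller boxes. For a constant $\Gamma=\Gamma(d)$ and all large $n$, the following event $E$ has probability at least $\frac12$:
$$
Z\le\frac\Gamma{\sqrt n},\qquad\frac1n\sum_i\Delta(U_i)^2\le\frac{\Gamma t^2}{H^2},\qquad
\#\{i:\hat U_i\in S_k\}\ge\frac n\Gamma\quad(k=0,1).
$$
We work on $E$. Both $Z$ and the root mean square of $\Delta(\hat U_i)$ are then $O(t/H)$, and $\hat C\ge2^{-d-2}$ on $\Omega$.

For $w\in[\frac12,2]$, put
$$
\ell(\theta,w)=\frac1n\sum_{i:\hat U_i\in\Omega}\varphi\big(\hat C(\hat U_i),\,wC_\theta(\hat U_i)\big).
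$$
By regularity, each summand is comparable to the square of
$$
\hat C-wC_\theta=(1-w)C_\theta+(1-\theta)tG-\theta\Delta+(\hat C-P).
$$
It follows that $\ell(1,1)\lesssim t^2/H^2$.

Now let $\theta\le\frac12$. If $|1-w|\le g_0t/4$, the last display is at least $g_0t/4-Z$ on $S_1$. Otherwise its absolute value is at least $2^{-d-3}g_0t-Z$ on $S_0$. For large $H$ we conclude that
$$
\ell(\theta,w)\gtrsim t^2\qquad(\theta\le\tfrac12,\ \tfrac12\le w\le2). \tag{15}
$$
The terms of the loss outside $\Omega$ do not depend on $\theta$. Taking $w=1$ and $H$ large shows that every minimizer exceeds $\frac12$.

**[4]. The $\gamma$-divergence.** Let $\varphi$ be $\varphi_\beta$ with $\beta=\gamma$. The full loss $\sum_i\varphi(\hat C(\hat U_i),wC_\theta(\hat U_i))$ is minimized over $w>0$ at
$$
w_\theta=\frac{\sum_i\hat C(\hat U_i)C_\theta(\hat U_i)^\gamma}{\sum_iC_\theta(\hat U_i)^{\gamma+1}} .
$$
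Substitution shows that the $\gamma$-MCDE minimizes the resulting profile loss. On $E$, the denominator is of order $n$ and $\sum_i|\hat C(\hat U_i)-C_\theta(\hat U_i)|\lesssim nt$. Hence $|w_\theta-1|\lesssim t$.

For the terms outside $\Omega$ we use the identity
$$
\varphi(x,wy)-\varphi(x,y)=\varphi(y,wy)+(y-x)\,y^\gamma\,\frac{w^\gamma-1}\gamma .
$$
There $|y-x|\le Z$, because $C_\theta=P$. Replacing $w=1$ by $w_\theta$ therefore lowers their contribution to the average loss by at most $O(Zt)=O(t^2/H)$.

By (15), the average profile loss at any $\theta\le\frac12$ exceeds the average loss at $(\theta,w)=(1,1)$ by at least $at^2-O(t^2/H)$. For large $H$, every $\gamma$-MCDE thus exceeds $\frac12$ on $E$. One value of $H$ serves all of the finitely many divergences.

**[5]. The sampling distribution.** If $t=\varepsilon$, take $C_*=C_0+G$. Then (1) is the copula $P$ used above, and $\Pr(E)\ge\frac12$.

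Otherwise $t^2=H^2/n$. Take $C_*=C_0$, so that the data have copula $C_0$, and keep the same event $E$, defined in terms of $C_0+tG$. The likelihood ratio of $C_0+tG$ with respect to $C_0$ has second moment at most $1+t^2$. The Cauchy–Schwarz inequality gives
$$
\Pr(E)\ge\tfrac14(1+t^2)^{-n}\ge\tfrac14e^{-H^2}.
$$
This proves (ii). ∎
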